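\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[paper=a4paper,margin=25mm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\newcommand{\upd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Short Proof of the Efficiency of Maximum Likelihood\\ for Tempered Stable Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The maximum likelihood estimator is consistent, asymptotically normal and asymptotically efficient for the tempered stable subordinator, the classical tempered stable distribution and the normal tempered stable distribution. This theorem is due to Massing, whose proof controls derivatives of the log-density through series expansions of stable densities. We give a short, self-contained proof that treats the three families together. We first show that an integrable upper bound for the density and two of its parameter derivatives can replace all bounds on the log-density. For tempered stable laws, two integrations by parts in the Fourier inversion formula supply this bound. No series expansions, tail asymptotics or quantitative lower bounds for the density are needed.
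\end{abstract}

\noindent\textbf{\textit{Keywords:}} Tempered stable distributions; Maximum likelihood; Characteristic function; Local asymptotic normality\\
\textit{2020 Mathematics Subject Classification:} 60E07; 62F12

\section{Introduction}\label{sec:intro}

We revisit the large sample theory of the maximum likelihood estimator (MLE) for three families of tempered stable laws. Their densities are hard to handle, whereas their characteristic functions are elementary. Our aim is a proof that works with the latter.

Tempering damps the large jumps of a stable law and so lightens its tails \citep{Koponen1995,Rosinski2007}. We consider the tempered stable subordinator (TSS), the classical tempered stable (CTS) distribution and the normal tempered stable (NTS) distribution. The last two are standard models for asset returns \citep{CGMY2002,BNS2001}.

Likelihood theory for stable laws goes back to \citet{DuMouchel1973}. \citet{Matsui2019} treats their continuous parametrization by means of tail estimates for the scores, and \citet{Masuda2014} surveys the theory for L\'evy processes. For tempered stable laws, strong consistency is due to \citet{Grabchak2016}. Asymptotic normality and efficiency for the three families above form Theorem~1 of \citet{Massing2023}, whose proof is the only one we know of. It checks the conditions of \citet[Theorem~3.3]{Newey1994}, among them
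\begin{equation}\label{eq:classical}
\E_{\theta_0}\Big[\sup_{\theta\in\mathcal N}\big\|\nabla_\theta^2\log f(X;\theta)\big\|\Big]<\infty
\end{equation}
for a neighborhood $\mathcal N$ of the true parameter $\theta_0$. This condition requires precise knowledge of the density $f$ where it is small. That proof therefore differentiates expansions of stable densities at zero and at infinity, and carries the estimates through a convolution (CTS, separately for $\alpha<1$ and $\alpha\ge1$) and through a mixture integral (NTS).

We simplify the argument in three respects. First, we dispense with \eqref{eq:classical}. We expand the likelihood ratio before taking its logarithm, so that the only denominator is the true density, which cancels in expectations. Second, the one estimate that is still needed follows directly from Fourier inversion. Third, identifiability and invertibility of the Fisher information are both read off from the singularities of the cumulant generating function. The only limit theorems used are the uniform law of large numbers and the central limit theorem. In particular, we prove consistency along the way.

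Section~\ref{sec:distributions} defines the three families. Section~\ref{sec:MLE} gives a general criterion for efficiency of the MLE, and Section~\ref{sec:results} states the theorem. Section~\ref{sec:conclusion} comments on the scope of the method. Appendix~\ref{app:proofs} contains the two proofs.

\section{Tempered stable distributions}\label{sec:distributions}

We use the parametrizations of \citet{Massing2023}; see also \citet{Kuchler2013}. Each law $P_\theta$ is described by its cumulant generating function $\psi(z)=\psi(z;\theta)=\log\E_\theta[\e^{zX}]$. This function is holomorphic on a strip $\operatorname{Re}z\in J_\theta$, where $J_\theta$ is an open interval containing $0$. The characteristic function is $\varphi_\theta(t)=\exp\psi(\ii t;\theta)$. Primes denote derivatives in $z$, and powers are principal values.

\subsection{Tempered stable subordinator}

Let $\theta=(\alpha,\delta,\lambda)\in(0,1)\times(0,\infty)^2$. The TSS law is the law on $[0,\infty)$ with L\'evy density $q(y)=\delta\e^{-\lambda y}y^{-1-\alpha}\mathbf 1_{\{y>0\}}$ and no drift. Thus
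\begin{equation}\label{eq:TSS}
\psi(z)=\int_0^\infty(\e^{zy}-1)q(y)\upd y=\delta\Gamma(-\alpha)\big((\lambda-z)^\alpha-\lambda^\alpha\big),\qquad J_\theta=(-\infty,\lambda),
\end{equation}
and $\psi''(z)=\delta\Gamma(2-\alpha)(\lambda-z)^{\alpha-2}$.

\subsection{Classical tempered stable distribution}

Let $\theta=(\alpha,\delta_+,\delta_-,\lambda_+,\lambda_-,\mu)\in(0,2)\times(0,\infty)^4\times\R$. The CTS law has L\'evy density $q(\pm y)=\delta_\pm\e^{-\lambda_\pm y}y^{-1-\alpha}$ for $y>0$, and
\[
\psi(z)=\mu z+\int_\R(\e^{zy}-1-zy)q(y)\upd y,\qquad J_\theta=(-\lambda_-,\lambda_+).
\]
Hence $\psi(0)=0$, $\psi'(0)=\mu$ and
\begin{equation}\label{eq:CTS}
\psi''(z)=\Gamma(2-\alpha)\big(\delta_+(\lambda_+-z)^{\alpha-2}+\delta_-(\lambda_-+z)^{\alpha-2}\big).
\end{equation}
This formula holds for all $\alpha\in(0,2)$, so $\alpha=1$ needs no separate treatment.

\subsection{Normal tempered stable distribution}

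Let $\theta=(\alpha,\beta,\delta,\lambda,\mu)\in(0,1)\times\R\times(0,\infty)^2\times\R$. The NTS law is that of $\sqrt YB+\beta Y+\mu$ for independent $Y\sim TSS(\alpha,\delta,\lambda)$ and $B\sim N(0,1)$. Put
\[
w(z)=\lambda-\beta z-\tfrac12z^2=\tfrac12(b_+-z)(z-b_-),\qquad b_\pm=-\beta\pm\gamma,\qquad\gamma=\sqrt{\beta^2+2\lambda},
\]
and $J_\theta=(b_-,b_+)$. Then $\operatorname{Re}w>0$ on the strip, and conditioning on $Y$ gives
\begin{equation}\label{eq:NTS}
\psi(z)=\mu z+\delta\Gamma(-\alpha)(w^\alpha-\lambda^\alpha),\qquad
\psi''(z)=\delta\Gamma(1-\alpha)\big(w+(1-\alpha)(\beta+z)^2\big)w^{\alpha-2}.
\end{equation}

\section{Maximum likelihood estimation}\label{sec:MLE}

In this section $(P_\theta)_{\theta\in\Theta}$ is any family of laws on $\R$ with Lebesgue densities $f(x;\theta)$. The observations $X_1,X_2,\ldots$ are independent with law $P_{\theta_0}$. An MLE $\hat\theta_n$ is any measurable maximizer over $\Theta$ of
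\[
\ell_n(\theta)=\sum_{j=1}^n\log f(X_j;\theta)\in[-\infty,\infty).
\]
We write $\nabla$ for differentiation in the parameter and $\|\cdot\|$ for the Euclidean norm of a vector or matrix. The score is $S_j=\nabla f(X_j;\theta_0)/f(X_j;\theta_0)$, the Fisher information is $I=\E_{\theta_0}[S_1S_1^\top]$, and $\Delta_n=n^{-1/2}\sum_{j=1}^nS_j$.

\begin{ass}\label{ass:ML}
The set $\Theta\subset\R^d$ is compact and convex, $\theta_0$ lies in its interior, and the following hold.
\begin{enumerate}
\item[(i)] For every $x$, the map $\theta\mapsto f(x;\theta)$ is twice continuously differentiable on a neighborhood of $\Theta$. There is a Lebesgue integrable function $H$ such that, for all $x$ and all $\theta\in\Theta$,
\[
f(x;\theta)+\|\nabla f(x;\theta)\|+\|\nabla^2f(x;\theta)\|\le H(x).
\]
\item[(ii)] $P_\theta\ll P_{\theta_0}$ for all $\theta\in\Theta$.
\item[(iii)] $P_\theta\ne P_{\theta_0}$ for all $\theta\in\Theta\setminus\{\theta_0\}$.
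\item[(iv)] If $v\in\R^d$ and $v^\top\nabla f(x;\theta_0)=0$ for almost all $x$, then $v=0$.
\end{enumerate}
\end{ass}

\begin{prop}\label{prop:ML}
Suppose that Assumption~\ref{ass:ML} holds. Then $I$ is finite and positive definite, $\hat\theta_n\to\theta_0$ almost surely, and
\begin{equation}\label{eq:normal}
\sqrt n(\hat\theta_n-\theta_0)=I^{-1}\Delta_n+o_p(1)\stackrel{\mathcal L}{\longrightarrow}N(0,I^{-1}).
\end{equation}
Moreover, for every $K<\infty$,
\begin{equation}\label{eq:LAN}
\sup_{\|h\|\le K}\Big|\ell_n(\theta_0+h/\sqrt n)-\ell_n(\theta_0)-h^\top\Delta_n+\tfrac12h^\top Ih\Big|=o_p(1).
\end{equation}
\end{prop}

By \eqref{eq:normal}, the asymptotic covariance is the Cram\'er--Rao bound, which is what efficiency means in \citet{Massing2023}. Since \eqref{eq:LAN} gives local asymptotic normality, the expansion in \eqref{eq:normal} also makes the MLE best regular in the sense of H\'ajek and Le Cam \citep[Chapter~8]{vdV1998}.

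We have not found Proposition~\ref{prop:ML} in this form in the literature, but its ingredients are known. The bound on the score is the inequality for nonnegative functions used by \citet{Glaeser1963}. Proving consistency through square roots of likelihood ratios is standard; see \citet{vdG1993}. One-sided bounds for $\log(1+y)$ are used to control likelihood ratios by \citet{Gassiat2002}. Our last step follows the usual treatment of quadratic expansions; see \citet{LeCam1970} and \citet[Theorems~5.23 and~7.2]{vdV1998}.

\section{Asymptotic results}\label{sec:results}

We now return to the laws of Section~\ref{sec:distributions}. Their characteristic functions are integrable, as the proof will show, and the likelihood is formed with the continuous density
\begin{equation}\label{eq:inversion}
f(x;\theta)=\frac1{2\pi}\int_\R\e^{-\ii tx}\varphi_\theta(t)\upd t.
\end{equation}
The following statement contains Theorem~1 of \citet{Massing2023}, with the same parameter sets.

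\begin{thm}\label{thm:ML}
Let $0<\varepsilon<M<\infty$ and consider one of the following models:
\begin{enumerate}
\item[(a)] the TSS family with $\Theta=[\varepsilon,1-\varepsilon]\times[\varepsilon,M]^2$;
\item[(b)] the CTS family with $\Theta=[\varepsilon,2-\varepsilon]\times[\varepsilon,M]^4\times[-M,M]$;
\item[(c)] the NTS family with $\Theta=[\varepsilon,1-\varepsilon]\times[-M,M]\times[\varepsilon,M]^2\times[-M,M]$.
\end{enumerate}
Then Assumption~\ref{ass:ML} holds for every $\theta_0\in\operatorname{int}(\Theta)$. Consequently, the MLE is strongly consistent, asymptotically normal and asymptotically efficient, and \eqref{eq:normal} and \eqref{eq:LAN} hold.
\end{thm}

\citet[Theorem~2]{Massing2023} also treats a moment estimator based on a continuum of moment conditions, by applying a general result of \citet{Carrasco2002}. The properties of the model used there are identifiability, continuous differentiability, an integrable bound for $\sup_\Theta\|\nabla f\|$ and positive definiteness of $I$. Theorem~\ref{thm:ML} supplies all four, so that verification is shortened as well.

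\section{Conclusions and future work}\label{sec:conclusion}

Efficiency of the MLE in these three models rests on a crude estimate: the density and its first two parameter derivatives are bounded by $C/(1+x^2)$. This estimate uses only the smoothness and rapid decay of the characteristic function, which makes other tempering functions natural candidates for the same method. Parameters on the boundary and laws whose support moves with the parameter are not covered.

\begin{thebibliography}{99}

\bibitem[Barndorff-Nielsen and Shephard(2001)]{BNS2001}
Barndorff-Nielsen, O.~E. and Shephard, N. (2001). Normal modified stable processes. \emph{Theory Probab. Math. Statist.} 65, 1--19.

\bibitem[Carr et~al.(2002)]{CGMY2002}
Carr, P., Geman, H., Madan, D.~B. and Yor, M. (2002). The fine structure of asset returns: an empirical investigation. \emph{J. Business} 75, 305--332.

\bibitem[Carrasco and Florens(2002)]{Carrasco2002}
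Carrasco, M. and Florens, J.-P. (2002). Efficient GMM estimation using the empirical characteristic function. Working paper, IDEI, Toulouse.

\bibitem[DuMouchel(1973)]{DuMouchel1973}
DuMouchel, W.~H. (1973). On the asymptotic normality of the maximum-likelihood estimate when sampling from a stable distribution. \emph{Ann. Statist.} 1, 948--957.

\bibitem[Gassiat(2002)]{Gassiat2002}
Gassiat, E. (2002). Likelihood ratio inequalities with applications to various mixtures. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 38, 897--906.

\bibitem[Glaeser(1963)]{Glaeser1963}
Glaeser, G. (1963). Racine carr\'ee d'une fonction diff\'erentiable. \emph{Ann. Inst. Fourier} 13(2), 203--210.

\bibitem[Grabchak(2016)]{Grabchak2016}
Grabchak, M. (2016). On the consistency of the MLE for Ornstein--Uhlenbeck and other selfdecomposable processes. \emph{Stat. Inference Stoch. Process.} 19, 29--50.

\bibitem[Jennrich(1969)]{Jennrich1969}
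Jennrich, R.~I. (1969). Asymptotic properties of non-linear least squares estimators. \emph{Ann. Math. Statist.} 40, 633--643.

\bibitem[Koponen(1995)]{Koponen1995}
Koponen, I. (1995). Analytic approach to the problem of convergence of truncated L\'evy flights towards the Gaussian stochastic process. \emph{Phys. Rev. E} 52, 1197--1199.

\bibitem[K\"uchler and Tappe(2013)]{Kuchler2013}
K\"uchler, U. and Tappe, S. (2013). Tempered stable distributions and processes. \emph{Stochastic Process. Appl.} 123, 4256--4293.

\bibitem[Le~Cam(1970)]{LeCam1970}
Le~Cam, L. (1970). On the assumptions used to prove asymptotic normality of maximum likelihood estimates. \emph{Ann. Math. Statist.} 41, 802--828.

\bibitem[Massing(2023)]{Massing2023}
Massing, T. (2023). Parametric estimation of tempered stable laws. arXiv:2303.07060.

\bibitem[Masuda(2014)]{Masuda2014}
Masuda, H. (2014). Parametric estimation of L\'evy processes. arXiv:1409.0292.

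\bibitem[Matsui(2019)]{Matsui2019}
Matsui, M. (2019). Asymptotics of maximum likelihood estimation for stable law with continuous parameterization. arXiv:1901.09303.

\bibitem[Newey and McFadden(1994)]{Newey1994}
Newey, W.~K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. In \emph{Handbook of Econometrics}, Vol.~4, 2111--2245. Elsevier.

\bibitem[Rosi\'nski(2007)]{Rosinski2007}
Rosi\'nski, J. (2007). Tempering stable processes. \emph{Stochastic Process. Appl.} 117, 677--707.

\bibitem[van~de Geer(1993)]{vdG1993}
van~de Geer, S. (1993). Hellinger-consistency of certain nonparametric maximum likelihood estimators. \emph{Ann. Statist.} 21, 14--44.

\bibitem[van~der Vaart(1998)]{vdV1998}
van~der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\end{thebibliography}

\appendix

\section{Appendix: Proofs}\label{app:proofs}

We use the uniform law of large numbers in the following form \citep[Theorem~2]{Jennrich1969}. Let $g(x,u)$ be measurable in $x$ and continuous in $u$ on a compact set $U\subset\R^d$, with $\E[\sup_U|g(X_1,u)|]<\infty$. Then, almost surely, $n^{-1}\sum_{j=1}^ng(X_j,u)$ converges uniformly on $U$ to the continuous function $\E[g(X_1,u)]$.

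\begin{proof}[Proof of Proposition~\ref{prop:ML}]
Let $U=\Theta-\theta_0$, and choose $\eta>0$ such that $U$ contains the closed ball of radius $\eta$ about $0$. For $X\sim P_{\theta_0}$ and $u\in U$, put
\[
r(u)=\frac{f(X;\theta_0+u)}{f(X;\theta_0)}-1\ge-1,\qquad S=\nabla r(0),\qquad W=\frac{H(X)}{f(X;\theta_0)}+\eta^{-2}.
\]
A subscript $j$ means that $X$ is replaced by $X_j$. By (i), $W$ dominates $1+r$, $\|\nabla r\|$ and $\|\nabla^2r\|$, and $\E[W]\le\int H+\eta^{-2}<\infty$. With $\rho(y)=y-\log(1+y)\in[0,\infty]$,
\begin{equation}\label{eq:split}
\Lambda_n(u):=\ell_n(\theta_0+u)-\ell_n(\theta_0)=\sum_{j=1}^nr_j(u)-\sum_{j=1}^n\rho(r_j(u)).
\end{equation}
Write $\hat u=\hat\theta_n-\theta_0$ and $\hat h=\sqrt n\,\hat u$.

\medskip\noindent\emph{Step 1: Consistency.}
Since $\log y\le2(\sqrt y-1)$, the uniform law of large numbers gives, almost surely and uniformly on $U$,
\[
\frac{\Lambda_n(u)}n\le\frac2n\sum_{j=1}^n\Big(\sqrt{1+r_j(u)}-1\Big)\longrightarrow-\int_\R\Big(\sqrt{f(x;\theta_0+u)}-\sqrt{f(x;\theta_0)}\Big)^2\upd x.
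\]
The limit is continuous, and by (iii) it is negative for $u\ne0$. As $U$ is compact and $\Lambda_n(\hat u)\ge0$, it follows that $\hat u\to0$ almost surely.

\medskip\noindent\emph{Step 2: Taylor estimates.}
We have $|r(u)-u^\top S|\le W\|u\|^2$ on $U$. If $S\ne0$, take $u=-W^{-1/2}S/\|S\|$, which lies in $U$. This gives $-1\le r(u)\le1-W^{-1/2}\|S\|$, so that
\begin{equation}\label{eq:score}
\|S\|^2\le4W.
\end{equation}
Hence $I$ is finite. If $v^\top Iv=0$, then $v^\top\nabla f(x;\theta_0)=0$ for almost all $x$ with $f(x;\theta_0)>0$. Where $f(x;\theta_0)=0$, the gradient vanishes because $\theta_0$ is an interior minimum. Thus $v=0$ by (iv), and $I$ is positive definite.

By (ii), $\E[r(u)]=0$ on $U$. Differentiating under the expectation yields $\E[S]=0$ and $\E[\nabla^2r(u)]=0$, the latter extending to the boundary of $U$ by continuity. Therefore $\Delta_n\stackrel{\mathcal L}{\to}N(0,I)$, and $\xi_n:=\sup_U\|n^{-1}\sum_j\nabla^2r_j(u)\|\to0$ almost surely. The first sum in \eqref{eq:split} satisfies
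\begin{equation}\label{eq:linear}
\Big|\sum_{j=1}^nr_j(u)-\sqrt n\,u^\top\Delta_n\Big|\le n\xi_n\|u\|^2,\qquad u\in U.
\end{equation}
For the second sum we use
\begin{equation}\label{eq:quadratic}
\big|\rho(r(u))-\tfrac12(u^\top S)^2\big|\le30\tau^3\qquad\text{whenever }\tau:=\sqrt W\|u\|\le\tfrac16.
\end{equation}
Indeed, $|u^\top S|\le2\tau$ by \eqref{eq:score} and $|r-u^\top S|\le\tau^2$, so $|r|\le3\tau\le\frac12$. Hence $|\rho(r)-r^2/2|\le|r|^3\le27\tau^3$ and $|r^2-(u^\top S)^2|\le5\tau^3$.

\medskip\noindent\emph{Step 3: Rate of convergence.}
Fix $k$ so large that $\E[SS^\top\mathbf 1_{\{W\le k\}}]$ is positive definite. Because $\rho\ge0$, deleting the terms with $W_j>k$ from the second sum in \eqref{eq:split} can only increase the right-hand side. Once $\|\hat u\|\le1/(6\sqrt k)$, the estimate \eqref{eq:quadratic} applies to all remaining terms. Together with \eqref{eq:linear}, it gives
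\[
0\le\Lambda_n(\hat u)\le\hat h^\top\Delta_n-\frac12\hat h^\top\Big(\frac1n\sum_{j=1}^nS_jS_j^\top\mathbf 1_{\{W_j\le k\}}\Big)\hat h+\big(\xi_n+30k^{3/2}\|\hat u\|\big)\|\hat h\|^2.
\]
Almost surely, the matrix has a positive definite limit and the coefficient of $\|\hat h\|^2$ in the last term tends to $0$. So there is a constant $c>0$ such that $c\|\hat h\|\le\|\Delta_n\|$ for all large $n$. Thus $\hat h=O_p(1)$.

\medskip\noindent\emph{Step 4: Limit distribution.}
Let $m_n=\max_{j\le n}W_j/n$. Then $m_n=o_p(1)$, because $\Prob(m_n>c)\le n\Prob(W>cn)\to0$ for every $c>0$ by integrability of $W$. Let $u=h/\sqrt n$ with $\|h\|\le K$. On the event $K\sqrt{m_n}\le\frac16$, the estimate \eqref{eq:quadratic} applies to every observation, and the errors add up to at most
\[
30K^3\sum_{j=1}^n(W_j/n)^{3/2}\le30K^3\sqrt{m_n}\cdot\frac1n\sum_{j=1}^nW_j=o_p(1).
\]
Combined with \eqref{eq:split}, \eqref{eq:linear} and $n^{-1}\sum_jS_jS_j^\top\to I$, this proves \eqref{eq:LAN}. Both $\hat h$ and $h^*=I^{-1}\Delta_n$ are $O_p(1)$, so we may insert them into \eqref{eq:LAN}. With probability tending to one, $h^*/\sqrt n\in U$ and
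\[
0\le\Lambda_n(\hat h/\sqrt n)-\Lambda_n(h^*/\sqrt n)=-\tfrac12(\hat h-h^*)^\top I(\hat h-h^*)+o_p(1).
\]
Hence $\hat h-h^*=o_p(1)$, which proves \eqref{eq:normal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ML}]
We take the conditions of Assumption~\ref{ass:ML} in turn, each for all three families.

\medskip\noindent\emph{Condition (i).}
All bounds in this part are uniform on $\Theta$. Since $\varepsilon$ and $M$ are arbitrary, such bounds also hold on a neighborhood of $\Theta$.

We first show that $\varphi_\theta$ decays rapidly. The TSS and CTS L\'evy densities satisfy $q(y)\ge\varepsilon\e^{-M}y^{-1-\varepsilon}$ on $(0,1]$. For these laws and $|t|\ge1$,
\[
-\log|\varphi_\theta(t)|=\int_\R(1-\cos ty)q(y)\upd y\ge\varepsilon\e^{-M}\int_0^{1/|t|}\frac{1-\cos ty}{y^{1+\varepsilon}}\upd y=c_1|t|^\varepsilon.
\]
For the NTS law, $|\varphi_\theta(t)|\le\E[\e^{-t^2Y/2}]$, so for $|t|\ge1$ the integral in \eqref{eq:TSS} gives
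\[
-\log|\varphi_\theta(t)|\ge\varepsilon\e^{-M}\int_0^{1/t^2}\frac{1-\e^{-t^2y/2}}{y^{1+\varepsilon}}\upd y=c_2|t|^{2\varepsilon}.
\]
Here $c_1$ and $c_2$ are positive constants.

Next, $\psi(\ii t;\theta)$ is smooth in $(t,\theta)$, and each of its partial derivatives grows at most polynomially in $t$. To see this, let $p$ be one of $\lambda-\ii t$, $\lambda_\pm\mp\ii t$ and $w(\ii t)$. It is a polynomial in $(t,\theta)$ with $\operatorname{Re}p\ge\varepsilon$. Every derivative of $p^\alpha$ or $p^{\alpha-2}$ is a finite sum of terms $p^{\alpha-k}(\log p)^l$, with integers $k,l\ge0$ and polynomial coefficients, and so grows at most polynomially. The gamma factors are smooth on the respective ranges of $\alpha$. The claim now follows from \eqref{eq:TSS} and \eqref{eq:NTS} for the TSS and NTS laws. For the CTS law it follows from \eqref{eq:CTS} and Taylor's formula
\[
\psi(\ii t)=\ii\mu t-t^2\int_0^1(1-y)\psi''(\ii ty)\upd y.
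\]

Consequently, every partial derivative of $\varphi_\theta(t)$ in $(t,\theta)$ has a bound of the form $C(1+|t|)^m\e^{-c|t|^\varepsilon}$ with $c>0$. We may therefore differentiate \eqref{eq:inversion} under the integral sign and integrate by parts twice. For any partial derivative $D$ in $\theta$ of order $0$, $1$ or $2$, the function $Df$ is continuous and
\[
(1+x^2)\,Df(x;\theta)=\frac1{2\pi}\int_\R\e^{-\ii tx}(1-\partial_t^2)D\varphi_\theta(t)\upd t.
\]
The right-hand side is bounded in $(x,\theta)$. Thus (i) holds with $H(x)=C/(1+x^2)$.

\medskip\noindent\emph{Condition (ii).}
Let $\mathcal D=(0,\infty)$ for the TSS law and $\mathcal D=\R$ otherwise. Every $P_\theta$ is absolutely continuous and concentrated on $\mathcal D$. It is therefore enough to show that $P_{\theta_0}(G)>0$ for each Borel set $G\subset\mathcal D$ of positive Lebesgue measure. This is clear for the NTS law, which is a mixture of nondegenerate normal laws.

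In the other two cases, $q_1=\min(q,1)$ is integrable. Splitting the L\'evy density as $(q-q_1)+q_1$ represents $X\sim P_{\theta_0}$ as an independent sum $V+N$, where $N$ is compound Poisson with L\'evy density $q_1$. Restricting to the event that $N$ has exactly one jump gives
\[
P_{\theta_0}(G)\ge\e^{-\int q_1}\,\E\Big[\int_Gq_1(x-V)\upd x\Big].
\]
For the CTS law this is positive, since $q_1>0$ away from $0$. For the TSS law, choose $x_0>0$ such that $G\cap(x_0,\infty)$ has positive measure. It suffices that $\Prob(V\le x_0)>0$. If this failed, then $X\ge V>x_0$ almost surely, and so $\psi(-y)\le-x_0y$ for all $y>0$. This contradicts \eqref{eq:TSS} as $y\to\infty$, because $\alpha<1$.

\medskip\noindent\emph{Conditions (iii) and (iv).}
Let $b=b(\theta)$ be a finite endpoint of $J_\theta$. For real $z\in J_\theta$ near $b$, put $s=|z-b|$. The formulas of Section~\ref{sec:distributions} all have the form
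\begin{equation}\label{eq:singular}
\psi''(z;\theta)=A(z,\theta)\,s^{\alpha-2}+R(z,\theta),
\end{equation}
where $A$ and $R$ are smooth in a full neighborhood of $(b,\theta)$. For the CTS law, $R$ is the summand of \eqref{eq:CTS} that belongs to the other endpoint. For the other two laws $R=0$; in \eqref{eq:NTS} we substitute $w=s|z-b_\mp|/2$ at $b=b_\pm$. The leading coefficient $a=A(b,\theta)$ is positive:
\[
a=\Gamma(2-\alpha)\,\delta\ \ \text{(TSS)},\qquad a=\Gamma(2-\alpha)\,\delta_\pm\ \ \text{(CTS)},\qquad a=\Gamma(2-\alpha)\,\delta\gamma^\alpha\ \ \text{(NTS)}.
\]

Let the vector $T(\theta)$ consist of the finite endpoints $b$, the index $\alpha$, the coefficients $a$ and the mean $\psi'(0)$. Then $T$ is smooth, and $\theta$ is a smooth function of $T(\theta)$. Indeed, the endpoints give $\lambda$ (TSS), $\lambda_\pm$ (CTS), or $\beta=-(b_++b_-)/2$ and $\lambda=-b_+b_-/2$ (NTS). The coefficients $a$ then give $\delta$ or $\delta_\pm$. Where $\mu$ is present, the mean equals $\mu$ plus a smooth function of the other parameters.

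For (iii), suppose that $P_\theta=P_{\theta_0}$. The two functions $\psi$ then agree on $J_\theta\cap J_{\theta_0}$. Each $\psi''$ is continuous on its own interval and, by \eqref{eq:singular}, tends to infinity at the finite endpoints. Hence $J_\theta=J_{\theta_0}$. As $s\downarrow0$, we have $\log\psi''/\log s\to\alpha-2$ and $s^{2-\alpha}\psi''\to a$. Therefore $T(\theta)=T(\theta_0)$, and so $\theta=\theta_0$.

For (iv) we pass to Fourier transforms, as do \citet{DuMouchel1973} and \citet{Massing2023}. Let a dot denote the derivative in $\theta$ at $\theta_0$ in the direction $v$, with $x$, $t$ and $z$ held fixed. Suppose that $\dot f=0$ almost everywhere. By (i),
\[
\varphi_{\theta_0}(t)\,\dot\psi(\ii t)=\int_\R\e^{\ii tx}\dot f(x)\upd x=0.
\]
Since $\varphi_{\theta_0}$ has no zeros, the holomorphic function $\dot\psi$ vanishes on the imaginary axis, and hence on the whole strip. In particular $\dot\psi'(0)=0$. Differentiating \eqref{eq:singular}, with $\dot s=\pm\dot b$, gives
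\[
0=s^{2-\alpha}\dot\psi''=\pm(\alpha-2)A\,\frac{\dot b}{s}+A\dot\alpha\log s+\dot A+s^{2-\alpha}\dot R.
\]
Let $s\downarrow0$. Then $A\to a>0$, the term $\dot A$ converges, and the last term tends to $0$. We obtain first $\dot b=0$, then $\dot\alpha=0$, and then $\dot A(b,\theta_0)=0$. It follows that $\dot a=\dot A(b,\theta_0)+\dot b\,\partial_zA(b,\theta_0)=0$. Thus $\dot T=0$. As $\theta$ is a smooth function of $T(\theta)$, the chain rule gives $v=0$.

This verifies Assumption~\ref{ass:ML}, and Proposition~\ref{prop:ML} gives the remaining assertions.
\end{proof}

\end{document}
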